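\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Value of Observed Volatility]{Sharp Bounds on the Value of Observed Volatility for Location Estimation in Normal Mean--Variance Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozubowski, Sarantsev and Spiker showed that the location of a normal mean--variance mixture can be estimated faster than at the square-root rate if its gamma mixing variable, the volatility, is observed and has shape at most one. We determine how much observing the volatility can add, over all mixing laws, when the location is the only unknown parameter and the error is minimax at a fixed confidence level. If $m(n)$ returns alone are needed to match $n$ volatility--return pairs, then $\sum m(n)^{3/2}n^{-3}<\infty$. Every nondecreasing sequence with this property is eventually exceeded for some infinitely divisible mixing law. At equal sample sizes, and among laws with a finite negative moment, the volatility can reduce the error by the factor $n^{1/6}(\ln n)^{-b}$ for all large $n$ if and only if $b>1/3$. Finally, for Brownian motion run on any strictly positive subordinator, $n$ returns sampled at a fixed step $\Delta<3/4$ are, up to a constant, at least as accurate as $n$ pairs sampled at step one. This can fail at $\Delta=3/4$.
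\end{abstract}


\maketitle
\thispagestyle{empty}

\section{Introduction}

A \emph{normal mean--variance mixture} is a random variable of the form
\begin{equation}
\label{eq:model}
Y=\delta+\mu X+\sigma\sqrt X\,Z,
\end{equation}
where $\sigma>0$, the mixing variable $X$ is positive, and $Z$ is an independent standard normal variable (see, e.g., \cite{BKS}). In finance, $Y$ is a \emph{return}, and $X$, which we call the \emph{volatility}, is the business time elapsed during the period \cite{Clark}. A gamma distributed $X$ produces the variance-gamma model of \cite{MS}.

Usually only $Y$ is recorded. Kozubowski, Sarantsev and Spiker \cite{KSS} proposed to record $X$ too, and for gamma $X$ they named the law of $(X,Y)$ the Bivariate Gamma Generalized Laplace (BGGL) distribution. Their principal results concern the maximum likelihood estimator (MLE) of $\delta$. If $\alpha$ is the gamma shape, its rate is $\sqrt n$ for $\alpha>1$, but $\sqrt{n\ln n}$ for $\alpha=1$ and $n^{1/(2\alpha)}$ for $\alpha<1$. Sarantsev \cite{Sar} obtained many other rates from regularly varying mixing laws, with $\mu=0$.

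Thus the rate itself can be an arbitrarily large power of $n$. Not all of this speed is due to observing $X$, however. Small values of $X$ also create a peak in the density of $Y$, and a peak speeds up estimation from the returns alone \cite{PR,IH}. To see how far the idea of \cite{KSS} can be taken, one has to compare the best error $r_n$ attainable from $n$ pairs with the best error $u_n$ attainable from $n$ returns, and then look for the most favorable mixing law.

The closest earlier work concerns a common normal mean under unknown variances \cite{CDKL,DLLZ}. Suppose that $k$ of the $n$ variances are at most one. By Liang and Yuan \cite{LY} and Compton and Valiant \cite{CV24}, the worst-case error is, up to logarithms, $(n/k^4)^{1/2}$ for $\ln n\ll k\le n^{1/4}$ and $(n/k^4)^{1/6}$ for larger $k$. Known variances give $k^{-1/2}$, a gain of up to nearly $\sqrt n$. Han, Shetty and Shkrob \cite[Lemma 1.1]{HSS} proved the corresponding inequality for mixtures with $\mu=0$: mass $p$ on variances at most one forces a squared Hellinger distance of order at least $p^{4/3}$ at a shift of constant size. The exponent $4/3$ below is therefore implicit in these works. For $\mu=0$, this inequality and \cite[Theorem 1.6]{CV25} can be combined to give our bounds on sample sizes with extra logarithmic factors. The extremal configurations in this literature change with $n$. We ask what one fixed law can do at all sample sizes together, and we obtain necessary and sufficient conditions.

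Throughout, $\mu$, $\sigma$ and the mixing law are arbitrary, but are known in both experiments. The confidence level is fixed. We prove the following.

\begin{itemize}
\item \emph{Longer samples.} Let $m(n)$ be the least $m$ with $u_m\le r_n$. Then $\sum m(n)^{3/2}n^{-3}$ converges for every mixing law, and so $m(n)=o(n^{4/3})$. Any nondecreasing sequence for which this series converges is eventually exceeded by $m(n)$ for some law (Theorems~\ref{thm:main} and~\ref{thm:sharp}).

\item \emph{Equal samples.} Among laws with a finite negative moment, the gain $u_n/r_n$ can stay above $n^{1/6}(\ln n)^{-b}$ if and only if $b>1/3$. This is a case of an exact series test (Theorem~\ref{thm:test}). The gamma law of shape $3/4$ attains the exponent $1/6$ (Theorem~\ref{thm:exponent}), and we construct laws that beat every gamma law.

\item \emph{Finer samples.} If the mixing law is infinitely divisible, the model embeds in a L\'evy process. Then $n$ returns at any fixed step $\Delta<3/4$ have error $O(r_n)$, whatever the subordinator. At $\Delta=3/4$, matching $n$ pairs takes $o(n(\ln n)^{1/3})$ returns, and the exponent $1/3$ cannot be lowered (Theorems~\ref{thm:main} and~\ref{thm:sharp}).
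\end{itemize}

Section~\ref{sec:basic} defines the experiments and finds $r_n$. Section~\ref{sec:estimation} constructs an estimator that uses only returns. The main results are stated in Section~\ref{sec:main}, and the extremal laws are built in Section~\ref{sec:examples}. Section~\ref{sec:finance} comments on the financial setting. The longer proofs are in the Appendix.

\section{The Two Experiments: Basic Properties}
\label{sec:basic}

Fix $\eps\in(0,1/2)$. A \emph{mixing law} is any probability law of $X$ on $(0,\infty)$, and $L(\lambda)=\E e^{-\lambda X}$ is its Laplace transform. Estimators may be randomized. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

\begin{defn}
\label{def:error}
The \emph{minimax error} of an experiment is the infimum of all $t>0$ for which some estimator $T$ satisfies $\sup_{\delta\in\mathbb R}\mathbb P_\delta(|T-\delta|>t)\le\eps$. We denote it by $r_n$ for $n$ independent copies of $(X,Y)$, and by $u_n$ for $n$ independent copies of $Y$.
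\end{defn}

Both sequences are nonincreasing, and $r_n\le u_n$. Replacing $(X,\mu)$ by $(\sigma^2X,\mu/\sigma^2)$, we assume from now on that $\sigma=1$.

\subsection{The L\'evy process}
Suppose that the mixing law is infinitely divisible. Let $X(\cdot)$ be the subordinator with this law at time one, and let $W$ be an independent standard Brownian motion. As in \cite[Section 2.3]{KSS}, but with a drift, put
\[
Y(\tau)=\delta\tau+\mu X(\tau)+W(X(\tau)),\quad\tau\ge0.
\]
The increments of $Y(\cdot)$ over a step $\Delta>0$ have the form \eqref{eq:model}, with location $\Delta\delta$ and with $L^\Delta$ in place of $L$. Let $u_m^\Delta$ be the minimax error for $\delta$ based on $m$ such increments, and define
\[
m_\Delta(n)=\min\{m\ge1:\ u_m^\Delta\le r_n\}.
\]
This is the number of returns at step $\Delta$ needed to match $n$ pairs at step one. For $\Delta=1$ it makes sense for every mixing law, with $u_m^1=u_m$.

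\subsection{The two-point bound}
For a one-observation density $p_\delta$ in either experiment, put $H(d)=\int(\sqrt{p_d}-\sqrt{p_0})^2$. We use two standard facts (see \cite{LeCam,IH}). The total variation distance between $n$-fold products is at most the square root of $n$ times this squared Hellinger distance. Also, $H(d)\le d^2I/4$ if the Fisher information $I$ is finite. An estimator as in Definition~\ref{def:error} tests $\delta=0$ against $\delta=3t$ with both error probabilities at most $\eps$. Hence
\begin{equation}
\label{eq:two-point}
nH(3t)\ge(1-2\eps)^2\quad\text{whenever $t$ exceeds the minimax error.}
\end{equation}

\subsection{The minimax error for pairs}
The function
\begin{equation}
\label{eq:h}
h(t)=\E\frac{t^2}{t^2+X}=t^2\int_0^\infty e^{-\lambda t^2}L(\lambda)\dd\lambda,\quad t>0,
\end{equation}
increases continuously and strictly from $0$ to $1$.

\begin{lemma}
\label{lem:pairs}
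Let $c_1=\frac29(1-2\eps)^2$ and $c_2=2\ln(1/\eps)$. Then $c_1\le nh(r_n)\le c_2$ for all $n$.
\end{lemma}

\begin{proof}
For pairs, $H(3t)=2\E[1-e^{-9t^2/(8X)}]\le\frac92h(t)$, and \eqref{eq:two-point} gives the lower bound. Let $S=\sum X_i^{-1}$ and $T=S^{-1}\sum(Y_i-\mu X_i)/X_i$. Given the $X_i$, the law of $T$ is $\mathcal N(\delta,1/S)$. Therefore
\[
\mathbb P_\delta(|T-\delta|>t)\le\E e^{-t^2S/2}=\bigl(\E e^{-t^2/(2X)}\bigr)^n\le(1-h(t)/2)^n,
\]
which is at most $\eps$ when $nh(t)\ge c_2$.
\end{proof}

For a gamma law and $t\to0$, the order of $h(t)$ is $t^{2\alpha}$, $t^2\ln(1/t)$ or $t^2$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This shows that the rates of \cite{KSS} cannot be improved within their model, even if the other four parameters are known.

\begin{corollary}
\label{cor:bggl}
In the BGGL model, $r_n$ has order $n^{-1/(2\alpha)}$ for $\alpha<1$, order $(n\ln n)^{-1/2}$ for $\alpha=1$, and order $n^{-1/2}$ for $\alpha>1$.
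\end{corollary}

\subsection{A lower bound for returns}
Our examples rely on the next estimate, proven in the Appendix.

\begin{lemma}
\label{lem:fourier}
For returns alone and $0<d\le1$, with $C$ depending on $\mu$ and the mixing law,
\[
H(d)\le Cd^2+C\int_0^\infty\min(1,d^2\lambda)\,L(\lambda)^2\lambda^{-1/2}\dd\lambda.
\]
In particular, if $\int_0^\infty\lambda^{1/2}L(\lambda)^2\dd\lambda<\infty$, then $u_n\ge cn^{-1/2}$.
\end{lemma}

\section{Estimation from Returns Alone}
\label{sec:estimation}

The change $(X,Y,\delta,\mu)\mapsto(X/s^2,Y/s,\delta/s,\mu s)$, where $s\ne0$, preserves \eqref{eq:model} and divides all minimax errors by $|s|$. We may therefore normalize the model so that
\begin{equation}
\label{eq:normal}
L(1)=1/2,\qquad\mu\le0.
\end{equation}
In this section we assume \eqref{eq:normal}, and the constants do not depend on the mixing law. They may depend on $\mu$ and $\eps$. Put $m^*(t)=\min\{m\ge1:u_m\le t\}$.

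\subsection{The estimator}
Fix $0<t\le1$. Adding an independent $\mathcal N(\mu t^2,t^2)$ variable to each return replaces $X$ by $V=X+t^2$. Let $f_t$ and $F_t$ be the density and the distribution function of $\mu V+\sqrt VZ$, and set
\[
I(t)=\int_{\mathbb R}\frac{(f_t')^2}{f_t},\qquad D(s)=\E(X+s^2)^{-1/2}\quad(s>0),\qquad\Lambda(t)=\ln\Bigl(2+\frac{\sqrt{I(t)}}{D(t)}\Bigr).
\]
We drop the argument $t$ when it is fixed. Take constants $K,K'\ge2$, and put $k=\lceil K\Lambda/(t^2I)\rceil$ and $\zeta=\eps/(5\sqrt{kI})$. The estimator uses three independent batches of perturbed returns.

\begin{enumerate}
\item From $k$ returns, compute the empirical distribution function $\hat F$.
\item Out of $\lceil K'/(tD)\rceil$ further returns, keep those $y$ with $|\hat F(y)-F_t(0)|\le K'k^{-1/2}+tD$. The \emph{candidates} are the points of $\zeta\mathbb Z$ within $2t$ of a kept return.
\item Output a candidate $\theta$ that maximizes $\prod f_t(y_i-\theta)$ over $k$ further returns $y_i$. If there is no candidate, output $0$.
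\end{enumerate}

The Fisher information of Gaussian-smoothed data is used for location estimation in \cite{GLPV}. Observations serve as candidates in \cite{CV25}, and estimation over a finite net goes back to \cite{LeCam}. The filter in step (2) leads to the factor $\Lambda$ below in place of the logarithm of the sample size, which would be too large for a series test.

\begin{theorem}
\label{thm:estimator}
For $0<t\le1$ and $0<\eta<1$,
\begin{equation}
\label{eq:estimator}
m^*(2t)\le\frac{C\Lambda(t)}{t^2I(t)}\le C_\eta\,t^{-2}I(t)^{\eta-1}D(t)^{-2\eta}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:information}
I(t)\ge c\int_t^2\frac{L(s^{-2})^2}{s^4D(s)}\dd s.
\end{equation}
\end{theorem}

\subsection{All scales at once}
Define $1=s_1>s_2>\cdots$ by $L(s_j^{-2})=2^{-j}$. Informally, a fraction $2^{-j}$ of the returns has standard deviation below $s_j$. Worst-case theory suggests that accuracy $s_j$ then costs about $2^{4j/3}$ returns. The next theorem, which is the key to the paper, shows that a fixed law can come close to this cost at only a few scales.

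\begin{theorem}
\label{thm:scales}
There are positive numbers $w_j$, depending on the mixing law, such that $\sum_{j\ge1}w_j^{3/2}\le27$ and
\begin{equation}
\label{eq:scales}
m^*(t)\,\min(1,t^2/s_j^2)\le C\,2^{4j/3}w_j\quad\text{for all }t>0,\ j\ge1.
\end{equation}
\end{theorem}

Taking $j=1$ shows that $u_n=O(n^{-1/2})$ for every mixing law.

\section{The Value of Observed Volatility}
\label{sec:main}

We no longer assume \eqref{eq:normal}. We begin with the number of returns that can replace $n$ pairs. Since $r_n\ge u^\Delta_{m_\Delta(n)}$, each part of the next theorem is a lower bound for all estimators that use the volatility.

\begin{theorem}
\label{thm:main}
Fix $\mu\in\mathbb R$, $\Delta>0$ and a mixing law, infinitely divisible if $\Delta\ne1$.
\begin{enumerate}
\item[(a)] If $\Delta<3/4$, then $m_\Delta(n)\le Cn$ for all $n$, and $\limsup u_n^\Delta/r_n\le C$.
\item[(b)] If $\Delta=3/4$, then $m_\Delta(n)=o\bigl(n(\ln n)^{1/3}\bigr)$.
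\item[(c)] If $\Delta>3/4$, then
\[
\sum_{n=1}^\infty\frac{m_\Delta(n)^{3/2}}{n^{1+2\Delta}}\le C<\infty,\quad\text{and so}\quad m_\Delta(n)=o(n^{4\Delta/3}).
\]
\end{enumerate}
For $\mu=0$, the constant $C$ depends only on $\Delta$ and $\eps$.
\end{theorem}

The order in (a) is attained by a constant $X$. The other two parts are sharp in the following sense.

\begin{theorem}
\label{thm:sharp}
Fix $\mu\in\mathbb R$. Suppose that either
\begin{enumerate}
\item[(a)] $\Delta=3/4$ and $M(n)=n(\ln n)^p$ with $0<p<1/3$, or
\item[(b)] $\Delta>3/4$ and $M$ is positive and nondecreasing, with $\sum M(n)^{3/2}n^{-1-2\Delta}<\infty$.
\end{enumerate}
Then there is an infinitely divisible mixing law for which $u_m^\Delta\ge cm^{-1/2}$ and $r_n=o(M(n)^{-1/2})$. For this law, $m_\Delta(n)/M(n)\to\infty$.
\end{theorem}

For $\Delta=1$, the two theorems describe how fast a rate can be if it is due entirely to the volatility.

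\begin{corollary}
If $u_n\ge cn^{-1/2}$, for example if $Y$ has finite Fisher information, then $\sum(nr_n)^{-3}<\infty$, and so $n^{2/3}r_n\to\infty$. Conversely, if $\rho_n>0$ is nonincreasing and $\sum(n\rho_n)^{-3}<\infty$, then some mixing law has $u_n\asymp n^{-1/2}$ and $r_n=o(\rho_n)$.
\end{corollary}

\begin{proof}
For the first claim, use $r_n\ge u_{m_1(n)}\ge c\,m_1(n)^{-1/2}$ and the monotonicity of $r_n$. For the second, take $M(n)=\rho_n^{-2}$.
\end{proof}

We turn to equal sample sizes. Define the \emph{index} of a mixing law as
\[
\alpha=\sup\{p\ge0:\E X^{-p}<\infty\}\in[0,\infty].
\]
The index of a gamma law is its shape.

\begin{theorem}
\label{thm:exponent}
For every $\mu$ and every mixing law of index $\alpha>0$,
\[
\liminf_{n\to\infty}\frac{\ln(u_n/r_n)}{\ln n}\le\chi(\alpha):=
\begin{cases}
\frac1{2\alpha}-\frac1{4\alpha-1},&1/2\le\alpha\le3/4;\\[2pt]
\frac1{2\alpha}-\frac12,&3/4\le\alpha\le1;\\[2pt]
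0,&\text{otherwise}.
\end{cases}
\]
Equality holds for gamma laws.
\end{theorem}

The function $\chi$ increases strictly on $[1/2,3/4]$ and decreases strictly on $[3/4,1]$. Its maximum is $\chi(3/4)=1/6$. At this exponent we have an exact criterion.

\begin{theorem}
\label{thm:test}
Fix $\mu\in\mathbb R$. Let $\gamma_n=n^{1/6}R(\ln n)$ for $n\ge2$, where $R$ is positive and regularly varying at infinity.
\begin{enumerate}
\item[(a)] If $\sum\gamma_n^3n^{-3/2}=\infty$, then $\liminf u_n/(\gamma_nr_n)=0$ for every mixing law of positive index.
\item[(b)] If $\sum\gamma_n^3n^{-3/2}<\infty$, then $u_n/(\gamma_nr_n)\to\infty$ for some infinitely divisible mixing law of positive index.
\end{enumerate}
\end{theorem}

For $\gamma_n=n^{1/6}(\ln n)^{-b}$, the series converges exactly when $b>1/3$. The lower limits in Theorems~\ref{thm:exponent} and~\ref{thm:test} cannot be replaced by upper limits; see Section~\ref{sec:lacunary}.

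\begin{Remark}
Here is an informal explanation of the number $3/4$. Suppose that a fraction $p$ of the returns has standard deviation about $s$. When $X$ is observed, these returns contribute information $p/s^2$. When they are hidden in a bounded density, they contribute only $p^2/s^3$. Sampling at step $\Delta$ changes $p$ to about $p^\Delta$. For $\Delta=3/4$, the hidden contribution is $(p/s^2)^{3/2}$, so the two contributions become large together.
\end{Remark}

\begin{Remark}
The estimator of Section~\ref{sec:estimation} uses $\mu$, $\sigma$ and the mixing law. We do not study adaptation to these quantities. For $\mu=0$, adaptive estimators with logarithmic losses are given in \cite{CV24,HSS}. Also, our step $\Delta$ is fixed. For the Fisher information of L\'evy processes as $\Delta\to0$, see \cite{AJ}.
\end{Remark}

\section{Examples}
\label{sec:examples}

\subsection{Gamma laws}
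\label{sec:gamma}
For shape $\alpha>3/4$, Lemma~\ref{lem:fourier} and Theorem~\ref{thm:scales} give $u_n\asymp n^{-1/2}$. For $1/2<\alpha\le3/4$, the lemma gives $H(d)\le Cd^{4\alpha-1}\ln(2/d)$, and so $u_n\ge n^{-1/(4\alpha-1)-o(1)}$. These are the classical rates for a density with a cusp \cite{PR,IH}. Together with Corollary~\ref{cor:bggl} and $u_n\ge r_n$, they show that the lower limit in Theorem~\ref{thm:exponent} is at least $\chi(\alpha)$ for every shape.

For $\alpha=3/4$, we have $D(s)\asymp1$ and $L(s^{-2})\asymp s^{3/2}$ on $(0,2]$. Thus $I(t)\ge c\ln(2/t)$ by \eqref{eq:information}, and \eqref{eq:estimator} gives $u_n/r_n\le n^{1/6}(\ln n)^{-1/2+o(1)}$. The laws supplied by Theorem~\ref{thm:test}(b) for $\gamma_n=n^{1/6}(\ln n)^{-b}$, with $1/3<b<1/2$, therefore sustain a gain that no gamma law sustains.

\subsection{The critical step: proof of Theorem~\ref{thm:sharp}(a)}
Choose $b\in(2/3,1-p)$. Let $G_1,G_2,G_3$ be independent gamma processes, each standard exponential at time one. The subordinator $X(\tau)=G_1(\tau)+G_2(G_3(b\tau))$ has
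\[
L(\lambda)=(1+\lambda)^{-1}\bigl(1+\ln(1+\lambda)\bigr)^{-b}.
\]
Since $3b/2>1$, the integral $\int_0^\infty\lambda^{1/2}L(\lambda)^{3/2}\dd\lambda$ is finite. Lemma~\ref{lem:fourier}, applied to $X(3/4)$, gives $u_m^{3/4}\ge cm^{-1/2}$. On the other hand, for small $t$,
\[
h(t)\ge e^{-1}t^2\int_0^{t^{-2}}L(\lambda)\dd\lambda\ge ct^2\bigl(\ln(1/t)\bigr)^{1-b}.
\]
By Lemma~\ref{lem:pairs}, $r_n^{-2}\ge cn(\ln n)^{1-b}$ for large $n$. As $1-b>p$, the claim follows. \qed

\subsection{Mixtures of exponentials: proof of Theorem~\ref{thm:sharp}(b)}
\label{sec:exponential}
We let $X(\Delta)$ be exponential with rate $\beta_j$ with probability $2^{-j}$, where the rates are chosen below. Thus
\[
L(\lambda)^\Delta=\sum_{j\ge1}2^{-j}\frac{\beta_j}{\beta_j+\lambda}.
\]
By the Goldie--Steutel theorem, every mixture of exponential laws is infinitely divisible \cite[Chapter VI]{SvH}, so this defines a subordinator. By \eqref{eq:h},
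\[
h(\beta_j^{-1/2})\ge(1-e^{-1})L(\beta_j)\ge(1-e^{-1})2^{-(j+1)/\Delta}.
\]
Lemma~\ref{lem:pairs} therefore gives a constant $C_0$, depending only on $\Delta$ and $\eps$, such that
\begin{equation}
\label{eq:example-r}
r_n^{-2}\ge\beta_j\quad\text{for }n\ge n_j:=\lceil C_02^{j/\Delta}\rceil.
\end{equation}

For large $j$, the sum of $n^{-1-2\Delta}$ over $n_{j+1}\le n<n_{j+2}$ is at least $c4^{-j}$. Hence $\sum4^{-j}M(n_{j+1})^{3/2}<\infty$. Choose $B_j>0$ with $B_j/M(n_{j+1})\to\infty$ and $\sum4^{-j}B_j^{3/2}<\infty$, and put $\beta_j=\max_{i\le j}2^{j-i}B_i$. Then $r_n^{-2}/M(n)\to\infty$ by \eqref{eq:example-r}. Also $\beta_{j+1}\ge2\beta_j$, and the numbers $x_j=2^{-j}\beta_j^{3/4}$ satisfy
\[
\sum_jx_j^2\le\sum_i4^{-i}B_i^{3/2}\sum_{j\ge i}2^{-(j-i)/2}<\infty.
\]
Since $\int_0^\infty\lambda^{1/2}(\lambda+\beta_i)^{-1}(\lambda+\beta_j)^{-1}\dd\lambda=\pi/(\sqrt{\beta_i}+\sqrt{\beta_j})$, we obtain
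\[
\int_0^\infty\lambda^{1/2}L(\lambda)^{2\Delta}\dd\lambda\le2\pi\sum_{i\le j}2^{-i-j}\beta_i\beta_j^{1/2}\le2\pi\sum_{i\le j}2^{-(j-i)/4}x_ix_j<\infty.
\]
Lemma~\ref{lem:fourier}, applied to $X(\Delta)$, gives $u_m^\Delta\ge cm^{-1/2}$. \qed

\subsection{Large gains along a subsequence}
\label{sec:lacunary}
Let $\mu=0$ and $0<\eta<1$. Take $t_1>0$ small and $t_{j+1}=e^{-1/t_j}$. Let $X=t_j^2$ with probability $p_j=t_j^{1+\eta}$, and let $X=1$ with the remaining probability, which is at least $1/2$. Then $\E X^{-1/2}<\infty$. For $n=\lceil2c_2/p_j\rceil$, Lemma~\ref{lem:pairs} gives $r_n\le t_j$.

Write $\varphi_v$ for the $\mathcal N(0,v)$ density. Let $f$ be the density of $Y-\delta$, and let $\tilde f$ be the density obtained by moving the atoms $t_i^2$, $i\ge j$, to $1$. We have $\tilde f\ge\varphi_1/2$, and $\int(\varphi_{t^2}-\varphi_1)^2/\varphi_1\le1/t$ for $t\le1$. By Minkowski's inequality,
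\[
\int\bigl(f^{1/2}-\tilde f^{1/2}\bigr)^2\le\int\frac{(f-\tilde f)^2}{\tilde f}\le2\Bigl(\sum_{i\ge j}p_it_i^{-1/2}\Bigr)^2\le\frac{Cp_j^2}{t_j}=o(1/n).
\]
By convexity, the Fisher information of $\tilde f$ is at most $t_{j-1}^{-2}=O(\ln^2n)$. Thus $nH(d)\le o(1)+Cnd^2\ln^2n$, and \eqref{eq:two-point} gives $u_n\ge c/(\sqrt n\ln n)$. Along this subsequence, $u_n/r_n\ge cn^{1/(1+\eta)-1/2}/\ln n$. The exponent can be arbitrarily close to $1/2$.

\section{Financial Interpretation}
\label{sec:finance}

The shapes fitted to weekly data in \cite{KSS} lie between $1.13$ and $1.83$. For such shapes both $r_n$ and $u_n$ have order $n^{-1/2}$, so a volatility index changes only the constant in the error for $\delta$. If the L\'evy model also holds within the week, then daily returns correspond to $\Delta=1/5$. By Theorem~\ref{thm:main}(a), they give at least the rate of weekly pairs, for any strictly positive subordinator. These statements concern exact observations. Rounding of prices and serial dependence are outside the model.

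\section{Appendix}

\subsection{A technical lemma}

\begin{lemma}
\label{lem:technical}
Assume \eqref{eq:normal}, let $0<t\le1$, and write $f=f_t$. With constants depending only on $\mu$:
\begin{enumerate}
\item[(i)] $f\le D$ on $\mathbb R$, $f\ge cD$ on $[0,t]$, and $cD^2\le I\le D/t\le t^{-2}$;
\item[(ii)] the bound \eqref{eq:information} holds;
\item[(iii)] $\int\bigl(\sqrt{f(y+d)}-\sqrt{f(y)}\bigr)^2\dd y\ge ct^2I$ whenever $|d|\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=-\mu\ge0$ and $\omega=e^{-a^2V/2}$. Since $f(y)=\E\varphi_V(y-\mu V)$,
\begin{equation}
\label{eq:density}
f(y)=e^{-ay}\,\E[\omega\varphi_V(y)],\qquad-f'(y)=e^{-ay}\,\E[\omega(a+y/V)\varphi_V(y)].
\end{equation}
In particular, $f$ decreases on $(0,\infty)$. Monotonicity and Jensen's inequality give $L(\lambda)\ge2^{-\max(1,\lambda)}$, so $\E\omega\ge c$. Two nonincreasing functions of $X$ are nonnegatively correlated. Hence
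\begin{equation}
\label{eq:association}
\E[\omega\psi(X)]\ge c\,\E\psi(X)\quad\text{for nonincreasing }\psi\ge0.
\end{equation}
Next, the Cauchy--Schwarz inequality gives, for every Borel set $B$,
\begin{equation}
\label{eq:convexity}
\int_B\frac{(f')^2}f\le\E\bigl[Z^2V^{-1};\ \mu V+\sqrt VZ\in B\bigr].
\end{equation}
Take $B=\{|y|>1\}$. If $aV\le1/2$, the event forces $Z^2V>1/4$, so $Z^2/V\le4Z^4$. Otherwise $Z^2/V\le2aZ^2$. Therefore
\begin{equation}
\label{eq:tail}
\int_{|y|>1}\frac{(f')^2}f\le12+2|\mu|.
\end{equation}
This last argument does not need \eqref{eq:normal}, and it also works for $t=0$.

(i) Clearly $f\le\E V^{-1/2}=D\le1/t$. On $[0,t]$ we have $\varphi_V(y)\ge cV^{-1/2}$, so $f\ge cD$ by \eqref{eq:density} and \eqref{eq:association}. Further, $cD\le f(0)\le\int|f'|\le\sqrt I$. Finally, \eqref{eq:convexity} gives $I\le\E V^{-1}\le D/t$.

(ii) Let $t\le s\le2$. Then $s/\sqrt V\ge(1+X/s^2)^{-1/2}$. By \eqref{eq:density} and \eqref{eq:association},
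\[
\int_0^sy|f'(y)|\dd y\ge e^{-2a}\,\E\Bigl[\omega\int_0^{s/\sqrt V}z^2\varphi_1(z)\dd z\Bigr]\ge c\,\E(1+X/s^2)^{-3/2}\ge cL(s^{-2}).
\]
Also $\int_0^sf\le\E\min\bigl(1/2,s/\sqrt{2\pi X}\bigr)\le sD(s)$. The Cauchy--Schwarz inequality now yields
\[
cL(s^{-2})^2\le sD(s)\int_0^sy^2\frac{f'(y)^2}{f(y)}\dd y.
\]
Divide by $s^4D(s)$, integrate in $s$, and use $\int_y^\infty s^{-3}\dd s=1/(2y^2)$. We get
\begin{equation}
\label{eq:I0}
c\int_t^2\frac{L(s^{-2})^2}{s^4D(s)}\dd s\le I_0:=\int_0^\infty\frac{(f')^2}f\le I.
\end{equation}

(iii) The range $1\le s\le2$ in \eqref{eq:I0} shows that $I_0\ge c$. For $y>0$, \eqref{eq:density} gives $f(-y)=e^{2ay}f(y)$ and $|f'(-y)|\le e^{2ay}|f'(y)|$. So the interval $[-1,0]$ contributes at most $e^{2a}I_0$ to $I$. With \eqref{eq:tail}, this gives $I\le CI_0$.

For $0\le y\le t$, we have $\varphi_V(y+t)\ge e^{-3/2}\varphi_V(y)$, because $V\ge t^2$. Hence $|f'(y+t)|\ge c|f'(y)|$, while $f(y+t)\le f(y)$. Thus $[0,t]$ contributes to $I_0$ at most $C$ times as much as $[t,2t]$. Writing $\rho=-f'/f$, we conclude that
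\begin{equation}
\label{eq:Iplus}
I\le C\int_t^\infty\rho^2f.
\end{equation}
By \eqref{eq:density},
\[
\frac{\rho(y)}y=\frac ay+\frac{\E[V^{-1}\omega\varphi_V(y)]}{\E[\omega\varphi_V(y)]}.
\]
The derivative of the last ratio is $-y$ times the variance of $V^{-1}$ under the weights $\omega\varphi_V(y)$. So $\rho(y)/y$ is nonincreasing on $(0,\infty)$, and for $y\ge t$,
\[
\ln\frac{f(y-t)}{f(y)}=\int_{y-t}^y\rho(z)\dd z\ge\frac{\rho(y)}y\int_{y-t}^yz\dd z\ge\frac{t\rho(y)}2.
\]
It follows that $\sqrt{f(y-t)}-\sqrt{f(y)}\ge t\rho(y)\sqrt{f(y)}/4$. For $d\ge t$, the monotonicity of $f$ gives
\[
\int_0^\infty\bigl(\sqrt{f(y)}-\sqrt{f(y+d)}\bigr)^2\dd y\ge\int_t^\infty\bigl(\sqrt{f(y-t)}-\sqrt{f(y)}\bigr)^2\dd y\ge\frac{t^2}{16}\int_t^\infty\rho^2f.
\]
Now apply \eqref{eq:Iplus}. The integral in (iii) is even in $d$, which covers $d\le-t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fourier}}
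The density of $Y-\delta$ is $f(y)=e^{\mu y}g(y)$, where $g(y)=\E[e^{-\mu^2X/2}\varphi_X(y)]$. The Fourier transform of $g$ is $L((\xi^2+\mu^2)/2)\le L(\xi^2/2)$. We may assume that the integral in the lemma is finite, and then $g$ is square integrable. Since $f\ge c$ on $[-3,3]$, for almost every $y\in[-2,2]$ we have
\[
\bigl|\sqrt{f(y+d)}-\sqrt{f(y)}\bigr|\le C|g(y+d)-g(y)|+Cd\,g(y).
\]
By Plancherel's theorem, this interval contributes to $H(d)$ at most
\[
C\int_{\mathbb R}\bigl(\min(1,d^2\xi^2)+d^2\bigr)L(\xi^2/2)^2\dd\xi\le Cd^2+C\int_{\mathbb R}\min(1,d^2\xi^2)L(\xi^2/2)^2\dd\xi.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:tail}, the set $|y|>2$ contributes at most $\frac14d^2\int_{|y|>1}(f')^2/f\le Cd^2$. Substituting $\lambda=\xi^2/2$ proves the first claim. Under the condition of the second claim, $H(d)\le Cd^2$ for all $d$, and \eqref{eq:two-point} applies. \qed

\subsection{Proof of Theorem~\ref{thm:estimator}}
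The bound \eqref{eq:information} is Lemma~\ref{lem:technical}(ii). The second inequality in \eqref{eq:estimator} holds because $\sqrt I/D\ge c$. It remains to analyze the estimator. Since $t^2I\le1$ and $K\Lambda\ge1$, we have $K\Lambda\le kt^2I\le2K\Lambda$ and $\zeta\le t$. Let $\delta^*$ be a point of $\zeta\mathbb Z$ nearest to $\delta$.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the event
\begin{equation}
\label{eq:dkw}
\sup_y|\hat F(y)-F_t(y-\delta)|\le K'k^{-1/2}
\end{equation}
fails with probability at most $2e^{-2K'^2}$. By Lemma~\ref{lem:technical}(i), the second batch misses $[\delta,\delta+t]$ with probability at most $e^{-cK'}$. Fix $K'$ so that both probabilities are at most $\eps/5$. As $f_t\le D$, on \eqref{eq:dkw} any return of the second batch in $[\delta,\delta+t]$ is kept, and then $\delta^*$ is a candidate.

On \eqref{eq:dkw}, every kept return $y$ satisfies $|F_t(y-\delta)-F_t(0)|\le2K'k^{-1/2}+tD$. The variable $F_t(y-\delta)$ is uniform on $[0,1]$. So the expected number of returns in the second batch with this property is at most
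\[
\frac C{tD}\bigl(k^{-1/2}+tD\bigr)\le C\bigl(\sqrt I/D+1\bigr)\le Ce^\Lambda.
\]
Each kept return gives at most $4t/\zeta+1\le C\sqrt{K\Lambda}$ candidates. By Markov's inequality, with probability at least $1-3\eps/5$ the candidates include $\delta^*$ and number at most $Ce^\Lambda\sqrt{K\Lambda}$. Here $C$ does not depend on $K$.

Condition on such a set of candidates. Suppose first that the third batch has location $\delta^*$. Apply Markov's inequality to the square root of the likelihood ratio, and use Lemma~\ref{lem:technical}(iii). A candidate $\theta$ with $|\theta-\delta^*|\ge t$ then has likelihood at least that of $\delta^*$ with probability at most $e^{-ckt^2I}\le e^{-cK\Lambda}$. Since $\Lambda\ge\ln2$, we can fix $K$, depending only on $\mu$ and $\eps$, so that
\[
Ce^\Lambda\sqrt{K\Lambda}\,e^{-cK\Lambda}\le\eps/5.
\]
Moving the location from $\delta^*$ to $\delta$ changes the law of the third batch by at most $\sqrt{k\zeta^2I/4}\le\eps/5$ in total variation. Altogether, with probability at least $1-\eps$, the output is within $t+\zeta\le2t$ of $\delta$.

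The estimator uses $2k+\lceil K'/(tD)\rceil$ returns. This is at most $C\Lambda/(t^2I)$, because $t^2I\le tD\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:scales}}
Since $L$ is decreasing and $L(s_j^{-2})=2^{-j}$, summing a geometric series gives, for each fixed $\kappa>0$,
\begin{equation}
\label{eq:steps}
L(\lambda)^\kappa\asymp\sum_{j\ge1}2^{-\kappa j}\,\mathbf 1\{\lambda<s_j^{-2}\},\quad\lambda\ge0,
\end{equation}
with constants depending only on $\kappa$. Define $D_0=0$ and
\[
D_j=\sum_{i\le j}\frac{2^{-i}}{s_i},\qquad e_j=\frac{4^{-j}}{s_j^3D_j},\qquad J_j=\sum_{i\le j}e_i,\qquad w_j=2^{-4j/3}s_j^{-2}J_j^{-5/6}D_j^{-1/3}.
\]
By \eqref{eq:steps} with $\kappa=1$,
\[
D(s)=\frac1{\sqrt\pi}\int_0^\infty\lambda^{-1/2}e^{-\lambda s^2}L(\lambda)\dd\lambda\asymp\sum_{i\ge1}\frac{2^{-i}}{\max(s,s_i)},\quad\text{so}\quad D(s_j)\asymp D_j.
\]
Put $t'=\min(t/2,s_j)$. As $D(\cdot)$ is decreasing, $D(t')\ge cD_j$. By \eqref{eq:information} and \eqref{eq:steps} with $\kappa=2$,
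\[
I(t')\ge c\sum_{i\le j}4^{-i}\int_{s_i}^{2s_i}\frac{\mathrm ds}{s^4D(s)}\ge cJ_j.
\]
Now \eqref{eq:estimator} with $\eta=1/6$ gives $m^*(t)\le m^*(2t')\le C(s_j/t')^2\,2^{4j/3}w_j$. This proves \eqref{eq:scales}.

It remains to sum $w_j^{3/2}=e_jD_j^{1/2}J_j^{-5/4}$. We have
\[
D_i^{2/3}-D_{i-1}^{2/3}\le(D_i-D_{i-1})D_i^{-1/3}=(2^{-i}e_i)^{1/3}.
\]
Sum over $i\le j$ and raise to the power $3/4$. By subadditivity, $D_j^{1/2}\le\sum_{i\le j}(2^{-i}e_i)^{1/4}$. Moreover,
\[
\sum_{j\ge i}e_jJ_j^{-5/4}\le J_i^{-1/4}+\int_{J_i}^\infty x^{-5/4}\dd x=5J_i^{-1/4}\le5e_i^{-1/4}.
\]
Exchanging the order of summation, we obtain $\sum_jw_j^{3/2}\le5\sum_{i\ge1}2^{-i/4}<27$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Normalize so that \eqref{eq:normal} holds for the law of $X(\Delta)$. This preserves the condition $\mu=0$. Let $m^*$, $s_j$ and $w_j$ refer to that law, while $h$ and $r_n$ still refer to $X(1)$. Then $m_\Delta(n)=m^*(\Delta r_n)$. Put $\kappa=1/\Delta$. The Laplace transform of $X(1)$ is the $\kappa$th power of that of $X(\Delta)$. So Lemma~\ref{lem:pairs}, \eqref{eq:h} and \eqref{eq:steps} give
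\begin{equation}
\label{eq:budget}
\frac cn\le\sum_{j\ge1}2^{-\kappa j}\min(1,r_n^2/s_j^2).
\end{equation}
Let $k(n)=\lceil\Delta\log_2n+C_1\rceil$, with $C_1$ so large that the terms with $j>k(n)$ add up to at most half of the left-hand side. Applying \eqref{eq:scales} to the other terms, we get
\begin{equation}
\label{eq:master}
m_\Delta(n)\le Cn\sum_{j\le k(n)}2^{(4/3-\kappa)j}w_j.
\end{equation}

(a) Here $\kappa>4/3$, so the sum in \eqref{eq:master} is bounded. For the second claim, let $A\ge1$ and note that
\[
\min(1,r_n^2/s_j^2)\le\bigl(A^{-2}+\mathbf 1\{s_j<Ar_n\}\bigr)\min(1,A^2r_n^2/s_j^2).
\]
By \eqref{eq:budget} and \eqref{eq:scales},
\[
m^*(\Delta Ar_n)\le Cn\sum_{j\ge1}2^{(4/3-\kappa)j}w_j\bigl(A^{-2}+\mathbf 1\{s_j<Ar_n\}\bigr)\le Cn\bigl(A^{-2}+o(1)\bigr),
\]
because $r_n\to0$. Choose $A$ with $CA^{-2}\le1/2$. Then $u_n^\Delta\le Ar_n$ for large $n$.

(b) Here $\kappa=4/3$. For every $l$, H\"older's inequality gives
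\[
\sum_{j\le k}w_j\le\sum_{j\le l}w_j+k^{1/3}\Bigl(\sum_{j>l}w_j^{3/2}\Bigr)^{2/3}.
\]
Hence the sum in \eqref{eq:master} is $o(k(n)^{1/3})$.

(c) Here $\kappa<4/3$. Put $\tilde w_k=\sum_{j\le k}2^{-(4/3-\kappa)(k-j)}w_j$. By Young's convolution inequality, $\sum\tilde w_k^{3/2}\le C$. The bound \eqref{eq:master} becomes $m_\Delta(n)\le Cn^{4\Delta/3}\tilde w_{k(n)}$. The sum of $1/n$ over $\{n:k(n)=k\}$ is bounded uniformly in $k$. Therefore
\[
\sum_n\frac{m_\Delta(n)^{3/2}}{n^{1+2\Delta}}\le C\sum_n\frac{\tilde w_{k(n)}^{3/2}}n\le C\sum_k\tilde w_k^{3/2}\le C.
\]
Finally, $\tilde w_k\to0$ gives $m_\Delta(n)=o(n^{4\Delta/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}
Assume \eqref{eq:normal}. From now on, constants may depend on the mixing law. We have $h(t)\le t^{2p}\,\E X^{-p}$ for $0<p\le1$, and $D(t)\le t^{2p-1}\,\E X^{-p}$ for $0<p\le1/2$. Thus, as $t\to0$,
\begin{equation}
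\label{eq:index}
h(t)\le t^{2\min(\alpha,1)-o(1)},\qquad tD(t)\le t^{\min(2\alpha,1)-o(1)}.
\end{equation}
By Lemma~\ref{lem:pairs}, $r_n\ge n^{-1/(2\min(\alpha,1))-o(1)}$. Since $u_n=O(n^{-1/2})$, this settles the case $\alpha\ge3/4$.

Let $\alpha<3/4$. The formula $\Gamma(p)\,\E X^{-p}=\int_0^\infty\lambda^{p-1}L(\lambda)\dd\lambda$ shows that $L(t^{-2})\ge t^{2\alpha+o(1)}$ along some sequence $t\to0$. Restricting \eqref{eq:information} to $[t,2t]$ gives $I(t)\ge cL(t^{-2})^2/(t^3D(t))$. Also $\Lambda(t)\le C\ln(2/t)$, since $I(t)\le t^{-2}$ and $D(t)\ge D(1)$. Along this sequence, \eqref{eq:estimator} and \eqref{eq:index} yield
\[
m^*(2t)\le C\ln(2/t)\,\frac{tD(t)}{L(t^{-2})^2}\le t^{-\nu-o(1)},\qquad\nu=\max(2\alpha,4\alpha-1).
\]
The integers $n=m^*(2t)$ tend to infinity, because every $u_n$ is positive. For them, $u_n\le2t\le n^{-1/\nu+o(1)}$. So the lower limit is at most $1/(2\alpha)-1/\nu=\chi(\alpha)$. The reverse inequality for gamma laws was shown in Section~\ref{sec:gamma}. \qed

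\subsection{Proof of Theorem~\ref{thm:test}}
We use two facts on regular variation \cite[Section 1.5]{BGT}. As $x\to\infty$, the ratio $R(\theta x)/R(x)$ converges to a power of $\theta$, uniformly on compact subsets of $(0,\infty)$. Also, a regularly varying sequence of positive index is asymptotic to its running maximum.

(b) Put $M(1)=M(2)$ and $M(n)=\max_{2\le k\le n}k\gamma_k^2$ for $n\ge2$. Then $M(n)\sim n\gamma_n^2$, so $\sum M(n)^{3/2}n^{-3}<\infty$. The law of Section~\ref{sec:exponential}, with $\Delta=1$, has $u_n\ge cn^{-1/2}$ and $r_n=o(n^{-1/2}/\gamma_n)$. It satisfies $\int\lambda^{1/2}L(\lambda)^2\dd\lambda<\infty$. Hence $L(\lambda)=O(\lambda^{-3/4})$, and its index is positive.

(a) Assume \eqref{eq:normal}, and suppose to the contrary that $u_n\ge c_0\gamma_nr_n$ for some $c_0>0$ and all large $n$. As $\gamma_n=n^{1/6+o(1)}$, Theorem~\ref{thm:exponent} forces $\alpha=3/4$. In particular $\E X^{-1/2}<\infty$, so $D\asymp1$ on $(0,2]$.

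\emph{Step 1: a bound in terms of $h$.} Let $J(t)=\int_t^\infty h(s)^2s^{-4}\dd s$. Since $L$ is decreasing, \eqref{eq:h} gives
\[
h(s)\le2s^2\int_0^{s^{-2}}L(\lambda)\dd\lambda=4s^2\int_s^\infty L(v^{-2})v^{-3}\dd v.
\]
Hardy's inequality \cite[Theorem 328]{HLP} states that $\int_0^\infty\bigl(\int_s^\infty\psi\bigr)^2\dd s\le4\int_0^\infty v^2\psi(v)^2\dd v$ for $\psi\ge0$. Apply it to $\psi(v)=L(v^{-2})v^{-3}\mathbf 1\{v>t\}$. For $t\le1$, we get
\[
J(t)\le64\int_t^\infty L(v^{-2})^2v^{-4}\dd v\le C\int_t^2L(v^{-2})^2v^{-4}\dd v\le CI(t),
\]
where the last step is \eqref{eq:information}. Now \eqref{eq:estimator} with $\eta=1/30$ gives
\begin{equation}
\label{eq:mJ}
m^*(2t)\le Ct^{-2}J(t)^{-29/30},\quad0<t\le1.
\end{equation}

\emph{Step 2: a differential inequality with delay.} For small $s>0$, put $n=\lfloor c_1/h(s)\rfloor$ and $t=c_0\gamma_ns/3$. By Lemma~\ref{lem:pairs}, $r_n\ge s$, so $u_n\ge3t$. Since $u_n=O(n^{-1/2})$, this implies $n\le s^{-3/2-o(1)}$. By \eqref{eq:index}, $n\ge s^{-3/2+o(1)}$. Therefore
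\begin{equation}
\label{eq:orders}
n=s^{-3/2+o(1)},\qquad t=s^{3/4+o(1)}.
\end{equation}
As $u_n>2t$, we have $n<m^*(2t)$. By \eqref{eq:mJ},
\[
J(t)^{29/30}\le\frac C{nt^2}\le Cn^{-4/3}R(\ln n)^{-2}s^{-2}.
\]
Raise this to the power $3/2$ and put $q=29/20$. We obtain
\[
R(\ln n)^3J(t)^q\le Cn^{-2}s^{-3}\le Ch(s)^2s^{-3}.
\]
Write $s=e^{-x}$ and $\mathcal J(x)=J(e^{-x})$. Then $\mathcal J$ is increasing, with $\mathcal J'(x)=h(s)^2s^{-3}$. By \eqref{eq:orders}, $R(\ln n)\asymp R(x)$ and $t\le s^{0.74}$ for small $s$. So, for all large $x$,
\begin{equation}
\label{eq:delay}
\mathcal J'(x)\ge cR(x)^3\mathcal J(0.74x)^q.
\end{equation}
On the other hand, \eqref{eq:index} gives $\mathcal J'(x)\le e^{o(x)}$, and so $\ln\mathcal J(x)=o(x)$.

\emph{Step 3: the contradiction.} Let $\theta=1.4$, so that $1/0.74<\theta<q$. Put $a_k=\mathcal J(\theta^k)$. Integrating \eqref{eq:delay} over $[\theta^k/0.74,\theta^{k+1}]$ gives, for large $k$,
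\[
a_{k+1}\ge a_k(1+z_k),\qquad\text{where}\quad z_k=v_ka_k^{q-1},\quad v_k=c\,\theta^kR(\theta^k)^3.
\]
The sum of $\gamma_n^3n^{-3/2}=R(\ln n)^3/n$ over $\theta^k\le\ln n<\theta^{k+1}$ has order $v_k$. Hence $\sum v_k=\infty$.

Suppose that $(z_k)$ is bounded. Then, for large $k$,
\[
a_k^{1-q}-a_{k+1}^{1-q}\ge a_k^{1-q}\bigl(1-(1+z_k)^{1-q}\bigr)\ge c\,a_k^{1-q}z_k=c\,v_k.
\]
The left-hand side telescopes to a finite sum, which contradicts $\sum v_k=\infty$.

Suppose instead that $(z_k)$ is unbounded. The ratio $v_{k+1}/v_k$ has a finite positive limit. So there is $c'>0$ such that, for large $k$,
\[
z_{k+1}\ge c'v_k(a_kz_k)^{q-1}=c'z_k^q.
\]
The numbers $y_k=(c')^{1/(q-1)}z_k$ then satisfy $y_{k+1}\ge y_k^q$, and they exceed $2$ for arbitrarily large $k$. Thus $\ln z_k\ge cq^k$ eventually. But $\ln z_k=O(k)+(q-1)\ln a_k=o(\theta^k)$, and $\theta<q$. This contradiction completes the proof. \qed

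\begin{thebibliography}{99}

\bibitem{AJ} \textsc{Y. A\"it-Sahalia, J. Jacod} (2008). Fisher's Information for Discretely Sampled L\'evy Processes. \emph{Econometrica} \textbf{76}, 727--761.

\bibitem{BKS} \textsc{O. E. Barndorff-Nielsen, J. Kent, M. S\o rensen} (1982). Normal Variance-Mean Mixtures and $z$ Distributions. \emph{International Statistical Review} \textbf{50}, 145--159.

\bibitem{BGT} \textsc{N. H. Bingham, C. M. Goldie, J. L. Teugels} (1987). \emph{Regular Variation.} Cambridge University Press.

\bibitem{CDKL} \textsc{F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi} (2014). Learning Entangled Single-Sample Gaussians. \emph{Proceedings of the 25th ACM--SIAM Symposium on Discrete Algorithms.}

\bibitem{Clark} \textsc{P. K. Clark} (1973). A Subordinated Stochastic Process Model with Finite Variance for Speculative Prices. \emph{Econometrica} \textbf{41}, 135--155.

\bibitem{CV24} \textsc{S. Compton, G. Valiant} (2024). Near-Optimal Mean Estimation with Unknown, Heteroskedastic Variances. \emph{Proceedings of the 56th ACM Symposium on Theory of Computing.}

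\bibitem{CV25} \textsc{S. Compton, G. Valiant} (2025). Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation. arXiv:2502.05730.

\bibitem{DLLZ} \textsc{L. Devroye, S. Lattanzi, G. Lugosi, N. Zhivotovskiy} (2023). On Mean Estimation for Heteroscedastic Random Variables. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{59} (1).

\bibitem{GLPV} \textsc{S. Gupta, J. C. H. Lee, E. Price, P. Valiant} (2022). Finite-Sample Maximum Likelihood Estimation of Location. \emph{Advances in Neural Information Processing Systems} \textbf{35}.

\bibitem{HSS} \textsc{Y. Han, A. Shetty, J. Shkrob} (2026). An Empirical Bayes Perspective on Heteroskedastic Mean Estimation. \emph{Proceedings of Machine Learning Research} \textbf{336}, 3076--3108. arXiv:2603.13499.

\bibitem{HLP} \textsc{G. H. Hardy, J. E. Littlewood, G. P\'olya} (1952). \emph{Inequalities.} Second edition. Cambridge University Press.

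\bibitem{IH} \textsc{I. A. Ibragimov, R. Z. Has'minskii} (1981). \emph{Statistical Estimation: Asymptotic Theory.} Springer.

\bibitem{KSS} \textsc{T. J. Kozubowski, A. Sarantsev, J. A. Spiker} (2026). Modeling Stock Returns and Volatility Using Bivariate Gamma Generalized Laplace Law. arXiv:2605.00196.

\bibitem{LeCam} \textsc{L. Le Cam} (1973). Convergence of Estimates Under Dimensionality Restrictions. \emph{Annals of Statistics} \textbf{1}, 38--53.

\bibitem{LY} \textsc{Y. Liang, H. Yuan} (2020). Learning Entangled Single-Sample Gaussians in the Subset-of-Signals Model. \emph{Proceedings of the 33rd Conference on Learning Theory.}

\bibitem{MS} \textsc{D. B. Madan, E. Seneta} (1990). The Variance Gamma (V.G.) Model for Share Market Returns. \emph{Journal of Business} \textbf{63}, 511--524.

\bibitem{Massart} \textsc{P. Massart} (1990). The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality. \emph{Annals of Probability} \textbf{18}, 1269--1283.

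\bibitem{PR} \textsc{B. L. S. Prakasa Rao} (1968). Estimation of the Location of the Cusp of a Continuous Density. \emph{Annals of Mathematical Statistics} \textbf{39}, 76--87.

\bibitem{Sar} \textsc{A. Sarantsev} (2026). Fast Convergence for Weighted Least Squares Estimates. arXiv:2605.00198.

\bibitem{SvH} \textsc{F. W. Steutel, K. van Harn} (2004). \emph{Infinite Divisibility of Probability Distributions on the Real Line.} Marcel Dekker.

\end{thebibliography}

\end{document}
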